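# Soft Clusters Measure the Sample Complexity of Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft state aggregation is one of the few compact representations with which Q-learning provably converges, and it is usually seen as a safe but restrictive special case. We show that it is essentially the general case for batch reinforcement learning (RL) with a convex class of value functions and unrestricted dynamics. We present 1) a compression theorem for Markov chains, 2) a proof that the sample complexity of any such class is *linear* in the least number of soft clusters that represent it, up to logarithms, one factor of the horizon, and a polylogarithmic change of horizon, 3) a proof that Q-learning on soft clusters nearly matches the best possible algorithm under every sampling distribution, and 4) a polynomial-time *adaptive* aggregation algorithm for linear features. Softness is essential: representative states can require quadratically more parameters, and hard clusters exponentially more.

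## 1 INTRODUCTION

RL algorithms that store values in a compact function approximator can diverge (Baird, 1995). Singh, Jaakkola & Jordan (1995) proved that Q-learning converges when the approximator is a soft state aggregation. Related max-norm arguments cover averagers and interpolation from representative states (Gordon, 1995; Tsitsiklis & Van Roy, 1996; Zanette et al., 2019; see also Li & Bertsekas, 2025). Guarantees for richer approximators depend on properties of the dynamics (e.g., Xie & Jiang, 2021; Jia et al., 2024; Amortila et al., 2026). Without such properties, particular linear features need exponentially many samples (Wang, Foster & Kakade, 2021; Zanette, 2021). These results leave open whether some algorithm can learn, from few samples, a class that no small soft aggregation represents.

We show that for convex classes none can. Let $M$ be the least number of soft clusters that represent the class at horizon $H$, and let $n(H)$ be the number of samples the best algorithm needs for accuracy $\epsilon$. Our main result, Corollary 1, is

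$$n(H)\le C\,\frac{|A|MH^2}{\epsilon^2}\log(2|A|M),\qquad n\big(CH\log^2(2M)\big)\ge\frac{|A|MH}{\epsilon^2}.$$

Neither the number of states nor the dimension or metric entropy of the class appears. The central step, Theorem 1, builds soft clusters with only a near-linear loss, where sampling representative states incurs a quadratic one.

**Problem Definition and Notation:** We consider Markov decision processes (MDPs) with finite state space $S$, finite action space $A$ with $|A|\ge2$, random payoffs in $[-3,3]$, and horizon $H=1/(1-\gamma)\ge2$. The *span* of $u:S\to\mathbb R$ is $\mathrm{sp}(u)=\max u-\min u$. For a measure $\nu$ we write $\nu u=\sum_s\nu(s)u(s)$. Logarithms are natural, and $C$ denotes universal constants.

A *value class* $F$ is a convex set of functions of span at most 1 that contains 0 and is closed under adding constants. Examples are smoothness balls and *linear classes*. A linear class consists of all functions $\beta^\top\phi(s)$ of span at most 1, where the features $\phi$ include a constant. An MDP is *realizable* if $Q^*(\cdot,a)\in F$ for every $a$. Nothing else is assumed about its dynamics.

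A learner sees $n$ independent quadruples $\langle s_i,a_i,s_i',r_i\rangle$ with $(s_i,a_i)\sim\mu$. Fix $\epsilon\le1/6$. The learner *succeeds* if, in every realizable MDP, its output satisfies $\|\hat Q-Q^*\|_\infty\le\epsilon$ with probability at least $3/4$. We define $n(H)$ as the least $n$ for which some learner succeeds with some $\mu$.

We use the minimax theorem in the following form (Sion, 1958). For a function that is affine in each of two finite-dimensional arguments, a minimum over a compact convex set commutes with a supremum over a convex set.

## 1.1 FUNCTION APPROXIMATION: COUNTING SOFT CLUSTERS

Put $\rho=3\epsilon$ and let

$$G=\{(f-g)/\rho:\ f,g\in F,\ \mathrm{sp}(f-g)\le\rho\}.$$

This convex, symmetric set contains the rescaled differences that a learner must resolve. For a linear class $G=F$.

We describe a cluster $x$ by the distribution $\nu_x$ of the states assigned to it. A family of clusters is *$\theta$-accurate* if

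$$\max_x\nu_xu\ \ge\ \max u-\theta\qquad\text{for all }u\in G.\tag{1}$$

By the minimax theorem and symmetry, this is equivalent to the existence of probabilities $p(x|s)$ with $|u(s)-\sum_xp(x|s)\nu_xu|\le\theta$ for all $s$ and all $u\in G$. The *cluster number* $M$ is the least size of a $1/(8H)$-accurate family.

For Q-learning, each action $a$ has its own family $\mathcal X_a$ of clusters, and each cluster stores one number $q(x)$. The pair $(s,a)$ is assigned to $x\in\mathcal X_a$ with probability equal to a constant times $\nu_x(s)/\mu(s,a)$, and is discarded with any remaining probability. Values are read out as

$$Q(s,a)=\sum_{x\in\mathcal X_a}c(x|s)\,q(x).$$

The algorithm repeatedly draws a stored quadruple uniformly, assigns it to a cluster $x$, and sets

$$q(x)\leftarrow q(x)+\alpha\Big[r+\gamma\max_{a'}Q(s',a')-q(x)\Big],\tag{2}$$

where $1/\alpha$ counts the updates of $x$.

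This differs from the scheme of Singh et al. in three familiar ways. The reading weights $c$ need not equal the clustering probabilities (Bertsekas, 2018). The maximum is taken after reading (Szepesvári & Smart, 2004). Finally, the weights may extrapolate slightly (Tsitsiklis & Van Roy, 1996): their negative parts will sum to at most $1/(7H)$.

## 2 A GENERAL COMPRESSION THEOREM

We first prove a result about Markov chains, and apply it to RL in Section 3. If every row of a chain is bounded by $\tau$ times a fixed distribution, then the chain has at most $\tau$ recurrent classes. The maximum of a harmonic function equals its average over one of these classes. The following theorem is a robust version of this fact.

**Theorem 1:** Let $\mu$ be a distribution on $S$, and let $K$ be a stochastic matrix with $K(s,\cdot)\le\tau\mu$ for all $s$. For every $0<\eta\le1/2$ and every integer $k\ge1$, there is a family of at most

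$$C\,(\tau/\eta)^{1+320/k}\log(\tau/\eta)$$

distributions $\nu_x\le\tau\mu$ such that

$$\max_x\nu_xu\ge\max u-28k^2\eta$$

for every $u$ with $\mathrm{sp}(u)\le1$ and $Ku\ge u-\eta$.

The proof uses two lemmas. The first, proved in Appendix A, replaces $S$ by a sample of quadratic size.

**Lemma 1:** Let $K,\mu,\tau,\eta$ be as in Theorem 1, and let $\delta\le1/2$. Draw $t_1,\dots,t_N$ independently from $\mu$, where $N\ge32(\tau/\eta)^2\log(4\tau^2/(\eta\delta))$. With probability at least $1-\delta$ there is a stochastic matrix $\Lambda(s,j)\le2\tau/N$ such that, for all $s$,

$$\Big\|\sum_j\Lambda(s,j)K(t_j,\cdot)-K^3(s,\cdot)\Big\|_1\le2\eta .$$

**Lemma 2:** Let $K$ be an $N\times N$ stochastic matrix with entries at most $\tau/N$, let $\eta>0$, and let $k\ge1$ be an integer. There is a family of at most $C\lceil\tau N^{32/k}/\eta\rceil\log(2N)$ distributions $\pi_x$ such that $\max_x\pi_xu\ge\max u-8k^2\eta$ whenever $\mathrm{sp}(u)\le1$ and $Ku\ge u-\eta$. It can be found in expected time polynomial in $N$, $\tau/\eta$ and $k$.

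**Proof of Theorem 1:** Fix a sample satisfying Lemma 1 with $\delta=1/2$ and the least admissible $N$. Since $\tau/\eta\ge2$, we have $N\le(\tau/\eta)^{10}$.

Given $u$, let $v=Ku$. Then $\mathrm{sp}(v)\le1$, $v\ge u-\eta$ and $Kv\ge v-\eta$. Lemma 1 gives

$$\sum_j\Lambda(s,j)v(t_j)\ge K^2v(s)-\eta\ge v(s)-3\eta .$$

Hence $\max_jv(t_j)\ge\max u-4\eta$. Moreover, Lemma 2 applies to the matrix $\Lambda(t_i,j)$ and the vector $(v(t_j))_j$, with parameters $2\tau$ and $3\eta$.

Put $\nu_x=\sum_j\pi_x(j)K(t_j,\cdot)$. Then $\nu_x\le\tau\mu$ and $\nu_xu=\sum_j\pi_x(j)v(t_j)$. The total loss is at most $4\eta+24k^2\eta\le28k^2\eta$, and the count follows from the bound on $N$. $\square$

The natural attempt at Lemma 2 is to use random rows of $K$ as clusters. The difficulty is that a row leaks mass to states that the chain started from $s$ rarely visits, and these states depend on $s$. We control the leak by trimming each row with a rule that does *not* depend on $s$. To find the rule we condition on a few independent guesses of the starting state. This device comes from the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012), and our use of it is in the spirit of dependent random choice (Fox & Sudakov, 2011).

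**Proof of Lemma 2:** Put $\Delta=k^2\eta$. We may assume $\Delta\le1/8$ and $N\ge2$, since otherwise any one distribution suffices.

Say that a family *serves* $s$ if, for some $t<k^2$, some nonnegative combination $B$ of its members satisfies

$$\sum_wB(w)\ge\frac14,\qquad\sum_w\frac{(B(w)-p_s(w))_+^2}{p_s(w)}\le\frac\Delta2,\qquad\text{where }p_s=K^{t+1}(s,\cdot).\tag{3}$$

Here $B$ must vanish wherever $p_s$ does.

It suffices to serve every state. Indeed, let $u$ be maximal at $s$, and put $D=\max u-u\in[0,1]$. Since $D(s)=0$ and $KD\le D+\eta$, we have $p_sD^2\le p_sD\le\Delta$. By the Cauchy–Schwarz inequality,

$$BD\le p_sD+\sqrt{(\Delta/2)\,p_sD^2}\le2\Delta .$$

As $B$ has mass at least $1/4$, some member of the family has $\pi_xD\le8\Delta$.

We now show how to serve a constant fraction of any nonempty set $T$ of states.

*Step 1: Choosing a time and a label.* Start the chain $Y_0,Y_1,\dots$ at a uniform element $\sigma=Y_0$ of $T$. The mutual information $I(\sigma;Y_t)$ is nonincreasing and starts at no more than $\log N$. So for some $t<k^2$, the pair $Y=Y_t$, $W=Y_{t+1}$ satisfies

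$$I(\sigma;Y|W)=I(\sigma;Y)-I(\sigma;W)\le(\log N)/k^2 .$$

Given $Y$, draw $\sigma_1,\dots,\sigma_k$ from the conditional law of $\sigma$, independently of each other and of $(\sigma,W)$. By the chain rule,

$$\sum_{j=0}^{k-1}I(\sigma;Y\mid\sigma_1,\dots,\sigma_j)=I(\sigma_1,\dots,\sigma_k;Y)\le\log N.$$

Choose $j$ with the smallest summand, and put $Z=(\sigma_1,\dots,\sigma_j)$. Subadditivity of entropy and conditional independence give $I(Z;Y|W)\le j\,I(\sigma;Y|W)$.

Write $P$ for marginal and conditional probabilities under this joint law. Since $\sigma$, $Z$ and $W$ are independent given $Y$, our bounds on $I(\sigma;Y|Z)$ and $I(Z;Y|W)$ read

$$E\log\frac{P(\sigma|Y)}{P(\sigma|Z)}\le\frac{\log N}k,\qquad E\log\frac{P(Z|Y)}{P(Z|W)}\le\frac{\log N}k.\tag{4}$$

*Step 2: Trimming.* Let $L=eN^{16/k}$, and define the events

$$\mathcal E_1=\{P(\sigma|Y)\le LP(\sigma|Z)\},\qquad\mathcal E_2=\{P(Z|Y)\le LP(Z|W),\ \ P(W)\ge\tfrac1{16N}\}.$$

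Note that $\mathcal E_1$ does not involve $W$, and $\mathcal E_2$ does not involve $\sigma$.

Each ratio $R$ in Equation 4 has $E[1/R]\le1$. Markov's inequality for the nonnegative variable $\log R-1+1/R$ therefore gives

$$\Pr(R>L)\le\frac{E\log R}{\log L-1}\le\frac1{16}.$$

Also, $P(W)<1/(16N)$ with probability at most $1/16$. So $\mathcal E=\mathcal E_1\cap\mathcal E_2$ has probability at least $13/16$.

The key estimate is

$$
\begin{aligned}
E\Big[1_{\mathcal E}\frac{P(\sigma|Y)}{P(\sigma|W)}\Big]
&\le L^2\,E\Big[\frac{P(\sigma|Z)\,P(Z|W)}{P(\sigma|W)\,P(Z|Y)}\Big]\\
&\le L^2\sum_{s,z,w}\frac{P(s|z)P(z|w)}{P(s|w)}\sum_yP(y,w)P(s|y)\\
&=L^2\sum_{s,z,w}P(s|z)P(z|w)P(w)\ \le\ L^2,
\end{aligned}\tag{5}
$$

where the sums are restricted to $P(s,w)>0$ and $P(z)>0$.

*Step 3: Sampling.* Draw $m=\lceil256\tau L^2/\Delta\rceil$ independent copies $(y_i,z_i)$ of $(Y,Z)$. Define the trimmed rows

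$$\omega_i(w)=K(y_i,w)\,1_{\mathcal E_2}(y_i,z_i,w).$$

The nonzero $\omega_i$, normalized, are the new members of the family. For $s\in T$ put

$$B_s=\frac1m\sum_i\frac{P(s|y_i)}{P(s)}\,1_{\mathcal E_1}(s,y_i,z_i)\,\omega_i .$$

Its mean is $\bar B_s(w)=\Pr(W=w,\ \mathcal E\mid\sigma=s)\le p_s(w)$.

Let $X_s=\sum_w(B_s(w)-\bar B_s(w))^2/p_s(w)$. Bound each variance by a second moment, and use $P(s)p_s(w)=P(w)P(s|w)$. This gives

$$\sum_sP(s)\,EX_s\le\frac1mE\Big[1_{\mathcal E}\frac{P(\sigma|Y)}{P(\sigma|W)}\cdot\frac{K(Y,W)}{P(W)}\Big]\le\frac{16\tau L^2}m\le\frac\Delta{16},$$

by Equation 5 and because $K(Y,W)/P(W)\le16\tau$ on $\mathcal E_2$.

The expected fraction of $s\in T$ with $X_s>\Delta/2$ is thus at most $1/8$. Since $\Pr(\mathcal E)\ge13/16$, the fraction for which $\bar B_s$ has mass below $1/2$ is at most $3/8$.

Every other $s$ satisfies Equation 3 with $B=B_s$. The first condition holds because the masses of $B_s$ and $\bar B_s$ differ by at most $\sqrt{X_s}\le1/4$. The second holds because $(B_s-p_s)_+\le|B_s-\bar B_s|$.

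*Step 4: Iterating.* In expectation at least half of $T$ is served, so with probability at least $1/3$ at least a quarter is. Try all pairs $(t,j)$ and redraw until this happens, testing Equation 3 directly. Keep only the successful draw, and repeat on the unserved states. After $O(\log N)$ rounds all states are served. For a given $z$, all the conditional probabilities used are computable from $K$ by Bayes' rule in polynomial time. $\square$

For linear classes, Theorem 1 is a statement about approximating a convex body by a polytope. The parameter $\tau$ acts as a fractional number of vertices, as in Huang & Slomka (2019). The usual rounding by $\epsilon$-nets (Haussler & Welzl, 1987) multiplies $\tau$ by the dimension, which can itself be of order $\tau$. Theorem 1 avoids this factor.

## 3 SAMPLE COMPLEXITY AND SOFT STATE AGGREGATION

Two propositions connect Theorem 1 to RL. The first, proved in Appendix B, says that accurate clusters suffice for learning.

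**Proposition 1:** Suppose each action $a$ has a $1/(8H)$-accurate family with $\nu_x\le\tau\mu(\cdot,a)$, and that there are $M'$ clusters in all. Then there are reading weights, not depending on the MDP, for which Q-learning (Equation 2) converges with probability one on every data set.

Suppose further that each $Q^*(\cdot,a)$ is within $\zeta\le1$ of $F$ in max norm, and that

$$n\ge C\tau H^2\epsilon^{-2}\log(2M'/\delta).$$

Then the limit has error at most $\epsilon+3H\zeta$ with probability at least $1-\delta$.

The second, proved in Appendix C, says that any successful learner gives rise to a chain of the kind treated in Theorem 1.

**Proposition 2:** Suppose some learner succeeds at horizon $H$ with $n$ quadruples from $\mu$, and put $\tau=15n\epsilon^2/H^2$. Then for each action $a$ there is a stochastic matrix $K$ with

$$K(s,\cdot)\le\tau\mu(\cdot,a)\ \text{ for all }s,\qquad\|Ku-u\|_\infty\le2/H\ \text{ for all }u\in G.$$

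This remains true if the learner is told the transition probabilities and need only return an $\epsilon$-optimal stationary policy.

The matrix $K$ is unrelated to the dynamics of the MDP. Its construction extends the spherical cap argument of Zanette (2021) to general classes. It then passes from a two-point lower bound to a linear rule by convex duality, as Donoho (1994) did for regression.

**Case 1: The Sampling Distribution Is Chosen Freely**

**Corollary 1:** Let $F$ be any value class, and let $M$ be its cluster number at horizon $H$. Then

$$n(H)\le C|A|MH^2\epsilon^{-2}\log(2|A|M),$$

and Q-learning with $M$ soft clusters per action attains this bound. Conversely,

$$n(H')\ge|A|MH\epsilon^{-2}\qquad\text{for all }H'\ge CH\log^2(2M).$$

Moreover, $n(448k^2H)\ge C^{-1}|A|M^{1-321/k}H\epsilon^{-2}$ for every integer $k\ge1$.

**Proof:** For the upper bound, give each action a copy of an optimal family and take $\mu(s,a)=\sum_x\nu_x(s)/(M|A|)$. Apply Proposition 1 with $\tau=M'=M|A|$.

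For the lower bounds, suppose a learner succeeds with $n$ quadruples at a horizon $H'\ge448k^2H$. Some action $a$ has probability at most $1/|A|$ under $\mu$. Apply Proposition 2 to this action, and then Theorem 1 with the distribution $\mu(\cdot|a)$ and $\eta=2/H'$.

The resulting clusters have accuracy $56k^2/H'\le1/(8H)$. The ratio $z=\tau/\eta$ in Theorem 1 therefore satisfies

$$2\le z\le\frac{8n\epsilon^2}{|A|H'},\qquad M\le Cz^{1+320/k}\log z.\tag{6}$$

Since $\log z\le kz^{1/k}$, we get $z\ge M^{1-321/k}/(Ck)$. This proves the last claim.

Now take $k=\lceil\log 2M\rceil$ and $H'\ge C_1k^2H$ with $C_1\ge448$. If $n\le|A|MH\epsilon^{-2}$, then $z\le8M/(C_1k^2)\le M$. Equation 6 then gives $M\le8Ce^{320}M/C_1$, which is false for a large enough universal $C_1$. $\square$

**Case 2: The Sampling Distribution Is Given**

**Corollary 2:** Let $\mu$ be arbitrary, and suppose some learner succeeds at horizon $448k^2H$ with $n$ quadruples from $\mu$. Then at horizon $H$, Q-learning with soft state aggregation succeeds with $Cn\log n$ quadruples from the same $\mu$. It uses at most $C(n\epsilon^2/H)^{1+320/k}\log n$ clusters in all. If $k\ge\log n$, it uses at most $Cn\epsilon^2/H$.

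**Proof:** Let $H'=448k^2H$, $\tau=15n\epsilon^2/H'^2$ and $\eta=2/H'$. Apply Proposition 2 and Theorem 1 to each action. The ratios $z_a=\tau\mu(a)/\eta$ sum to $z=\tau/\eta\le n\epsilon^2/(k^2H)$. So there are at most $Cz^{1+320/k}\log z$ clusters in all, which gives both counts.

Each family is $1/(8H)$-accurate and satisfies $\nu_x\le\tau\mu(\cdot,a)$. Since $\tau H^2\epsilon^{-2}\le n$, Proposition 1 gives the sample bound. $\square$

Taking $k=1$, soft aggregation is minimax optimal for every convex class and every sampling distribution, up to a logarithm in the sample size and a constant factor in the horizon.

**Case 3: Clusters That Are Not Soft**

The corollaries fail for the two other classical aggregation schemes. With *representative states*, each $\nu_x$ is a point mass. With *hard clusters*, each state reads a single cluster, so that $p(x|s)\in\{0,1\}$ in Section 1.1.

**Proposition 3:** For every $H\ge2$ and every even $m$ there is a linear class with $M\le3m+1$ for which accuracy $1/(8H)$ requires at least $m^2/\sqrt{32H}$ representative states, and requires $2^{\Omega(m)}$ hard clusters.

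**Proof:** Let $p=(8H)^{-1/2}\le1/4$. The parameters of the class are $b_1,\dots,b_m$ and $e_0,\dots,e_m$. Write $\bar b$ for the mean of the $b_j$. There are three kinds of states:

- one state for each parameter, whose value is that parameter;
- one state for each $J\subset\{1,\dots,m\}$ of size $m/2$, whose value is the mean of $b$ over $J$;
- states $(i,j)\in\{1,\dots,m\}^2$, with value $(1-p)\bar b+pb_j+p(e_i-e_0)$.

As soft clusters take the $2m+1$ states of the first kind, and the uniform distribution on each row $\{(i,j)\}_j$. Row $i$ has average $\psi_i=\bar b+p(e_i-e_0)$. The value of $(i,j)$ equals $(1-p)\psi_i+pb_j+p^2(e_i-e_0)$, so this family is $p^2$-accurate.

With fewer than $pm^2/2$ representative states, some row $i$ contains fewer than $pm/2$ of them. Set $b_j=0$ if $(i,j)$ is representative, and $b_j=1$ otherwise. Set $e_i=1$ and the other $e$'s to 0. All values then lie in $[0,2]$. Every representative state has value at most 1, while the other states of row $i$ have value above $1+p/2$. Halving this function violates Equation 1 for $\theta=p/4\ge p^2$.

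Two states in one hard cluster differ by at most $2p^2\le1/8$ under every $u\in G$. Taking $b=1_J$ and $e=0$ shows that sets $J,J'$ in one cluster have $|J\setminus J'|\le m/16$. A cluster therefore contains at most $2^{0.55m}$ of the $\binom m{m/2}$ sets. $\square$

## 4 ADAPTIVE STATE AGGREGATION

The clusters of Corollary 2 were designed with knowledge of $\mu$. Singh et al. proposed learning clusters by a heuristic descent on the Bellman error. For a linear class with $d$ features, we can instead compute provably good clusters from the observed features. Fix an integer $k\ge1$, put $H'=1000k^2H$ and $\eta=2/H'$, and let $D_a=\{i:a_i=a\}$.

**Adaptive Aggregation Algorithm:**

> Step 1: For each $a$ and each $i\in D_a$, minimize $\max_j\hat K(i,j)$ over probability vectors $\hat K(i,\cdot),p,p'$ on $D_a$, subject to
> $$\phi(s_i)=\sum_{j\in D_a}\big[\hat K(i,j)+6\eta(p_j-p_j')\big]\phi(s_j).$$
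> Step 2: For each $a$, apply Lemma 2 to $\hat K$ with tolerance $6\eta$. Cluster $x$ weights the quadruples in $D_a$ by $w_x=\pi_x\hat K$.
>
> Step 3: To read a state $s$, minimize $\sum_x|c(x|s)|$ subject to $\sum_{x\in\mathcal X_a}c(x|s)\sum_iw_x(i)\phi(s_i)=\phi(s)$.
>
> Step 4: Run Q-learning, assigning quadruple $i$ to cluster $x$ with probability equal to a constant times $w_x(i)$.

Steps 1 and 3 are linear programs, and Step 2 takes expected polynomial time. The limit of Step 4 can also be computed by iterating the map in Equation 8 below, which contracts by a factor of at most $1-3/(4H)$. The whole computation is thus polynomial in $n,d,|A|,H,k$ and the number of digits required.

**Corollary 3:** Suppose some learner, which may know $\mu$, succeeds at horizon $H'$ with $n_0$ quadruples from $\mu$. Put $m=n_0\epsilon^2/H$, let $\delta\le1/2$, and suppose

$$n\ge C(n_0+m^2)\log(n_0/\delta).$$

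Then in every realizable MDP of horizon $H$, with probability at least $1-\delta$, the algorithm has error at most $\epsilon$ and uses at most $Cm\,n^{32/k}\log n$ clusters.

**Proof:** Take $\tau=15n_0\epsilon^2/H'^2$ and the matrices $K$ of Proposition 2. Then $\tau/\eta\le m\le n_0$. Also $\mu(a)\ge1/\tau$ for every $a$, so $|A|\le\tau$.

By a Chernoff bound and Lemma 1, the following holds with probability at least $1-\delta/2$. Every action has $|D_a|\ge n\mu(a)/2$, and its sample admits a matrix $\Lambda\le2\tau\mu(a)/|D_a|\le4\tau/n$ as in that lemma.

Every linear function $u$ has $\|Ku-u\|_\infty\le\eta\,\mathrm{sp}(u)$. It follows that

$$\Big|u(s)-\sum_j\Lambda(s,j)u(s_j)\Big|\le5\eta\,\mathrm{sp}(u)\quad\text{for all }s.\tag{7}$$

The span of $u$ on the sample is therefore at least $(1-10\eta)\,\mathrm{sp}(u)$, and the right side of Equation 7 is at most $6\eta$ times this sample span. As a function of the coefficients of $u$, the sample span is the support function of $\{\sum_j(p_j-p'_j)\phi(s_j)\}$. Hence $\Lambda(s_i,\cdot)$ is feasible in Step 1, and $\hat K$ obeys the same entrywise bound as $\Lambda$.

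The constraint in Step 1 gives $|\hat Ku-u|\le6\eta$ on the sample for all $u\in G$. Lemma 2 now gives the cluster count. Together with Equation 7, it gives accuracy $48k^2\eta+6\eta+5\eta\le1/(8H)$ on $S$.

By Appendix B, Step 3 then finds weights for which the error bound in Equation 9 holds, with $\zeta=0$. Condition on all the pairs $(s_i,a_i)$ and on the clusters. The terms $r_i+\gamma V^*(s_i')-Q^*(s_i,a_i)$ are independent, centered and bounded by 7, and $\|w_x\|_2^2\le4\tau/n$. By Hoeffding's inequality and a union bound over clusters, the noise term in Equation 9 satisfies

$$\xi\le C\sqrt{\tau\log(n/\delta)/n}\le3\epsilon/(8H)$$

with probability at least $1-\delta/2$. $\square$

## 5 SUMMARY AND FUTURE WORK

Soft state aggregation was introduced as a sufficient condition for convergence. We have shown a quantitative converse. If any batch algorithm learns a convex class from $n$ samples, then $O(n)$ soft clusters represent that class at a horizon shorter by a factor of $O(\log^2n)$. Q-learning on those clusters needs only $O(n\log n)$ samples. Neither hard clusters nor representative states have this property.

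Several gaps remain. The bounds of Corollary 1 differ by a factor of $H$ and a logarithm. They also refer to different horizons, which matters for classes whose cluster number grows quickly with $H$. We have not optimized the constants, and we do not know whether the term $m^2$ in Corollary 3 is necessary. Finally, the converse concerns convex classes, worst-case dynamics and sampling fixed in advance. Adaptive sampling can be exponentially more efficient (Zanette, 2021), and identifying the corresponding quantity for it is a natural next step.

## A Sampling the state space (Lemma 1)

Let $g(s,t)=K(s,t)/\mu(t)\le\tau$, and define

$$e(s)=\Big\|\frac1N\sum_jg(s,t_j)K(t_j,\cdot)-K^2(s,\cdot)\Big\|_1\le2\tau.$$

The $w$th coordinate of each summand has mean $K^2(s,w)$ and is at most $\tau^2\mu(w)$. Therefore

$$E\,e(s)\le\sum_w\tau\sqrt{\mu(w)K^2(s,w)/N}\le\tau/\sqrt N\le\eta/4 .$$

Changing one $t_j$ changes $e(s)$ by at most $2\tau/N$. By the bounded differences inequality,

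$$\Pr(e(s)>\eta/2)\le\exp\big(-N\eta^2/(32\tau^2)\big)\le\eta\delta/(4\tau^2).$$

By Markov's inequality, with probability at least $1-\delta$ the set $\{e>\eta/2\}$ has $\mu$-measure at most $\eta/(4\tau^2)$. On this event, for every $s$,

$$Ke(s)\le\eta/2+2\tau\cdot\tau\cdot\eta/(4\tau^2)=\eta .$$

Put $\Lambda_0(s,j)=\frac1N\sum_{s'}K(s,s')g(s',t_j)\le\tau/N$. Then $\sum_j\Lambda_0(s,j)K(t_j,\cdot)$ is within $Ke(s)\le\eta$ of $K^3(s,\cdot)$ in $\ell_1$. In particular, the row sums of $\Lambda_0$ are within $\eta$ of 1. Normalizing the rows adds at most $\eta$ to the error and at most doubles the entries. $\square$

## B Convergence and accuracy of Q-learning (Proposition 1)

*Reading weights.* Let $\theta=1/(8H)$, $\kappa=\theta/(1-2\theta)$ and $\lambda=1+2\kappa=1/(1-2\theta)$. Fix an action and a state $s$. For $u\in F-F$ write $u^+=\max_x\nu_xu$ and $u^-=\min_x\nu_xu$.

If $\mathrm{sp}(u)\le\rho$, Equation 1 gives $u(s)\le u^++\theta\rho$. Otherwise $\pm u/\mathrm{sp}(u)\in G$ by convexity. In that case $u(s)\le u^++\theta\,\mathrm{sp}(u)$ and $(1-2\theta)\,\mathrm{sp}(u)\le u^+-u^-$. In both cases

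$$u(s)\le(1+\kappa)u^+-\kappa u^-+\theta\rho .$$

By the minimax theorem there are probability vectors $p,p'$ such that $c(\cdot|s)=(1+\kappa)p-\kappa p'$ satisfies $u(s)\le\sum_xc(x|s)\nu_xu+\theta\rho$ for all $u\in F-F$. This set is symmetric and contains $F$, so

$$\sum_x|c(x|s)|\le\lambda,\qquad\Big|f(s)-\sum_xc(x|s)\nu_xf\Big|\le\theta\rho\quad\text{for all }f\in F.$$

For a linear class, $u/\mathrm{sp}(u)\in G$ for every nonconstant linear $u$. The term $\theta\rho$ can then be dropped, and the weights reproduce the features exactly.

*Convergence.* For $x\in\mathcal X_a$ let $g_x(i)=1\{a_i=a\}\,\nu_x(s_i)/\mu(s_i,a)$ and $w_x(i)=g_x(i)/\sum_jg_x(j)$. A cluster that receives no data keeps its initial value. For every other cluster, the mean target in Equation 2 is

$$(\mathcal Tq)(x)=\sum_iw_x(i)\Big[r_i+\gamma\max_{a'}\sum_{y\in\mathcal X_{a'}}c(y|s_i')q(y)\Big].\tag{8}$$

Since $1/\lambda-\gamma=3/(4H)$, this map is a max-norm contraction with modulus $\gamma\lambda\le1-3/(4H)$.

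Asynchronous stochastic approximation of a max-norm contraction converges to its fixed point with probability one under two conditions (Tsitsiklis, 1994, Theorem 3). The noise must be conditionally centered with variance $O(1+\|q\|_\infty^2)$. Each coordinate's step sizes must have infinite sum and bounded sum of squares. Both conditions hold here.

*Error.* Let $\hat q$ be the fixed point, $\hat Q$ its readout, and $\mathrm{Err}=\|\hat Q-Q^*\|_\infty$. Define

$$\xi=\max_{a,\,x\in\mathcal X_a}\Big|\sum_iw_x(i)\big[r_i+\gamma V^*(s_i')-\nu_xQ^*(\cdot,a)\big]\Big|.$$

Then $|\hat q(x)-\nu_xQ^*(\cdot,a)|\le\xi+\gamma\,\mathrm{Err}$, and hence

$$\mathrm{Err}\le\theta\rho+(1+\lambda)\zeta+\lambda(\xi+\gamma\,\mathrm{Err}).$$

Dividing by $\lambda$ and rearranging gives

$$\mathrm{Err}\le\frac\epsilon2+\frac{4H}3(2\zeta+\xi).\tag{9}$$

It remains to bound $\xi$. The variables $g_x(i)$ lie in $[0,\tau]$ and have mean 1. The functions $V^*$ and $Q^*(\cdot,a)$ have span at most 3, so the bracket in $\xi$ is at most 12 in absolute value when $a_i=a$. Its product with $g_x(i)$ has mean zero by the Bellman equation, is bounded by $12\tau$, and has variance at most $144\tau$.

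Apply Bernstein's inequality and a union bound over clusters. For the stated $n$, with probability at least $1-\delta$, every average of these products is at most $3\epsilon/(16H)$ in absolute value, and every average of $g_x(i)$ is at least $1/2$. Then $\xi\le3\epsilon/(8H)$, and Equation 9 completes the proof. $\square$

## C From a learner to a Markov chain (Proposition 2)

Fix an action $a_0$ and a function $v\in G$. Let $J=\{s:v(s)\ge\max v-2/H\}$. We first show that $\mu(J,a_0)\ge1/\tau$.

Shift $\rho v$ by a constant to obtain $u$ with $0\le u\le\rho=\max u$. By closure under constants, there is $g\in F$ with $0\le g\le1$ and $g+u\in F$. Let $s^+$ maximize $u$ and $s^-$ minimize it, taking them equal if $u$ is constant. Put $h=\rho/H$.

We build two MDPs with the same transitions. Every action $a\ne a_0$ leads to $s^-$. Action $a_0$ leads from $s$ to a mixture of $s^+$ and $s^-$, chosen so that

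$$\gamma\,E[u(s')]=\min\{u(s)+h,\ \gamma\rho\}.$$

This is possible because the right side lies between $\gamma u(s^-)$ and $\gamma u(s^+)$. For $a\ne a_0$, define

$$
\begin{aligned}
Q_0(s,a_0)&=g(s)-h,&Q_0(s,a)&=g(s),\\
Q_1(s,a_0)&=g(s)+u(s),\quad&Q_1(s,a)&=g(s)+\gamma u(s^-).
\end{aligned}
$$

The maxima over actions are $V_0=g$ and $V_1=g+u$. Give MDP $i$ the mean payoffs $R_i=Q_i-\gamma E[V_i(s')]$, which lie in $[-2,2]$. Its optimal Q-function is then $Q_i$, so both MDPs are realizable.

The mean payoffs agree for $a\ne a_0$, and

$$R_1(s,a_0)-R_0(s,a_0)=(u(s)+h-\gamma\rho)_+ .$$

This difference is at most $2h$ and vanishes outside $J$. Let the payoffs take the values $\pm3$, independently of the next state. Bounding relative entropy by the $\chi^2$ divergence, the two laws of the data have relative entropy at most $n\,\mu(J,a_0)\cdot4h^2/5$.

No estimate is within $\epsilon$ of both $Q_0$ and $Q_1$, since they differ by more than $3\epsilon$ at $(s^+,a_0)$.

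No policy is $\epsilon$-optimal in both MDPs either. Start it at $s^+$, let $\beta=(1-\gamma)\sum_t\gamma^t\Pr(a_t\neq a_0)$, and let $T$ be the first time it departs from $a_0$. The state is still $s^+$ at time $T$, and $\beta\le E\gamma^T$. Summing the discounted gaps $V_i-Q_i$, the policy loses $\rho(1-\beta)$ in MDP 0. In MDP 1 it loses at least

$$E[\gamma^T]\,(\rho-u(s^-))+\beta u(s^-)\ge\rho\beta .$$

The two losses add up to at least $\rho=3\epsilon$.

A successful learner of either kind therefore forces the two laws of the data to have total variation distance at least $1/2$. By Pinsker's inequality their relative entropy is at least $1/2$. So

$$\mu(J,a_0)\ge\frac5{8nh^2}=\frac{5H^2}{72n\epsilon^2}\ge\frac1\tau .$$

Conditioning $\mu(\cdot,a_0)$ on $J$ gives a distribution $\nu\le\tau\mu(\cdot,a_0)$ with $\nu v\ge\max v-2/H$. Thus for every state $s$,

$$\sup_{v\in G}\ \min_{\nu\le\tau\mu(\cdot,a_0)}\ [v(s)-\nu v]\le2/H,$$

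where $\nu$ ranges over distributions. By the minimax theorem a single $\nu$ works for all $v\in G$, and we take it as $K(s,\cdot)$. Since $G$ is symmetric, $\|Kv-v\|_\infty\le2/H$ for all $v\in G$. $\square$
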